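\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\M}{{\mathcal M}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\D}{{\mathcal E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Can cooling speed up mixing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the total variation mixing time of heat-bath Glauber dynamics for the
zero-field ferromagnetic Ising model, on a fixed unweighted graph, need not be monotone in the
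temperature. In fact, on a suitable graph and a suitable short interval of temperatures, it
follows any prescribed continuous curve, up to an increasing affine change of each axis and an
arbitrarily small error. This holds at every tolerance, both from the all-plus state and from the
worst state. The graphs have large degrees and exhibit cutoff, and the variation of the mixing
time has the order of the cutoff window. At tolerances of $1/2$ or more, we find graphs on which
cooling gains an arbitrarily large factor. The construction also disproves, at every temperature and
every tolerance, the ``bigger is slower'' conjecture of Peres and Winkler: their theorem on
subgraphs attached at one vertex fails for subgraphs attached at two.
\end{abstract}

\section{Introduction}

Ferromagnetic interactions make it harder for a spin to break away from its neighbors. It is
therefore natural to expect that Glauber dynamics for the Ising model slows down when the
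temperature is lowered or the graph is enlarged. Peres and Winkler \cite{PW} used their censoring
inequality to prove this for enlargements that meet the original graph at a single vertex, and
they conjectured it for all enlargements. Here we show that their theorem cannot be extended to two
vertices, and that the dependence of the mixing time on the temperature can have any shape.

The Ising model on a finite simple graph $G=(V,E)$ at inverse temperature $\beta>0$ gives
$\sigma\in\{-1,1\}^V$ a probability $\pi(\sigma)$ proportional to
$\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v)$. There is no external field and no boundary condition.
In continuous-time heat-bath Glauber dynamics each spin is resampled at rate one, so the spin at
$v$ flips at rate
$$
c_v(\sigma)=\frac{1}{1+\exp\bigl(2\beta\sigma_v\sum_{u\sim v}\sigma_u\bigr)}\,.
$$
Let $d^+_{G,\beta}(t)$ be the total variation distance from $\pi$ at time $t$, starting from the
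all-plus state, and let $d_{G,\beta}(t)$ be the largest such distance over all starting states.
The {\bf mixing times} $T^+_{G,\beta}(\ep)\le T_{G,\beta}(\ep)$ at {\bf tolerance} $\ep$ are the
first times at which these distances are at most $\ep$.

In outline, we prove the following.
\begin{itemize}
\item There are graphs with cutoff for which the whole cutoff profile slides back and forth, on the
scale of the window and in an approximately prescribed way, as $\beta$ increases through a short
interval. In particular, the mixing times of one graph at $k$ successive temperatures can come in
any of the $k!$ orders.
\item For each tolerance $\ep\in[1/2,1)$, there are graphs on which lowering the temperature divides
the mixing time by an arbitrarily large factor.
\item At each fixed temperature, the mixing times of $k$ nested graphs can come in any order. For
every $\beta$ and every $\ep$, adding one vertex of degree two to a suitable graph decreases the
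mixing time.
\end{itemize}
The first result is stated precisely in \S\ref{main} and proved in \S\ref{proof}. The other two are
in \S\ref{further}. All the examples have unbounded degrees.

\subsection{Terminology}

For an irreducible chain $\M$ on spin configurations, $d^+_\M$ and $d_\M$ are defined as above.
A statement about $d^*$ or $T^*$ is asserted both for the all-plus start and for the worst start.
Let $\Phi$ be the standard normal distribution function, and put
$$
\Psi(s)=2\Phi(e^{-s}/2)-1 .
$$
This function decreases strictly from $1$ to $0$. It is the cutoff profile of random walk on the
hypercube \cite{DGM}. We write $\tau_v^s$ for the configuration $\tau$ with its value at $v$
replaced by the real number $s$. The letters $c$ and $C$ denote positive constants that may change
from line to line.

A {\bf two-speed system} consists of a finite set $S$ of {\em slow} sites, a finite set $F$ of
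{\em fast} sites, couplings $J_{uv}\ge0$ for unordered pairs of distinct sites, and speeds $r_v>0$
for $v\in S$. For $\tau\in\R^S$ let
$$
Z(\tau)=\sum_{\sigma:\ \sigma_S=\tau,\ \sigma_F\in\{-1,1\}^F}
\exp\Bigl(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v\Bigr).
$$
We identify the system with the Markov chain on $\{-1,1\}^S$ in which $v$ flips at rate
\begin{equation}\label{rate}
r_v\,Z(\tau_v^0)/Z(\tau).
\end{equation}
This chain is reversible with respect to the weights $Z(\tau)$. The system is {\em connected} if the
pairs with $J_{uv}>0$ form a connected graph on $S\cup F$.

\subsection{Main results}\label{main}

\begin{theorem}\label{shape}
Let $\varphi:[0,1]\to\R$ be continuous and let $\eta>0$. There are a constant $\kappa>0$ and a
continuous function $\omega$ with $\|\omega/\kappa-\varphi\|_\infty<\eta$, connected simple graphs
$G_n$, strictly increasing affine maps $\beta_n:[0,1]\to(0,\infty)$, and times $t_n,w_n>0$ with
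$t_n/w_n\to\infty$, such that for every $s\in\R$,
$$
d^*_{G_n,\beta_n(\xi)}(t_n+sw_n)\longrightarrow\Psi\bigl(s-\omega(\xi)\bigr)
\qquad\text{uniformly in }\xi\in[0,1].
$$
\end{theorem}

The distances are nonincreasing in time and $\Psi$ is continuous and strictly decreasing, so
\begin{equation}\label{expansion}
T^*_{G_n,\beta_n(\xi)}(\ep)=t_n+w_n\bigl(\Psi^{-1}(\ep)+\omega(\xi)+o(1)\bigr),
\end{equation}
uniformly in $\xi\in[0,1]$ and in $\ep$ in compact subsets of $(0,1)$.

\begin{corollary}\label{order}
Let $(p_1,\dots,p_k)$ be a permutation of $(1,\dots,k)$ and let $0<\ep_0<1/2$. There are a
connected simple graph $G$ and $0<\beta_1<\dots<\beta_k$ such that
$$
T_{G,\beta_i}(\ep)<T^+_{G,\beta_j}(\ep)\qquad
\text{whenever } p_i<p_j \text{ and } \ep\in[\ep_0,1-\ep_0].
$$
\end{corollary}

\begin{proof}
Choose $\varphi$ with $\varphi(i/k)=p_i$, take $\eta=1/3$, and apply (\ref{expansion}) with $n$ large.
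\end{proof}

Previous work on monotonicity has mostly concerned the relaxation time. Peres conjectured that it
increases with each coupling; see \cite{Nacu} and \cite[p.~299, Question 2]{LPW}. Nacu \cite{Nacu}
proved this for cycles, and Kargin \cite{Ka} proved monotonicity in the temperature for complete
graphs. The closest negative result is due to Shirai \cite{Sh}, who showed that the expected value of
a spin at a fixed time, starting from the all-plus state, need not increase with the couplings.

Our starting point, Lemma~\ref{pair}, is an instance of Shirai's phenomenon. Two obstacles separate
it from Theorem~\ref{shape}. The first is that the effect is a short transient, while mixing to a
small tolerance is decided at late times. We let many copies of the transient act on a smaller number
of slow ``gates'', which respond to it at one chosen moment and remember the result. The second is
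that cooling strengthens every edge at once, and this slows down the gates. We therefore
route selected couplings through nearly critical cliques. These couplings then change by a
constant amount over a range of temperatures too short to affect anything else.

The constant $\kappa$ depends on $\varphi$ and $\eta$, and in our construction $\beta_n\to0$. By
(\ref{expansion}), the ratio of the mixing times at two of the temperatures tends to $1$, although the
profiles stay apart. The effect comes from the amplitude of a decaying mode and not from its rate,
so it leaves Peres's conjecture on relaxation times open.

\section{Proof of the shape theorem (Theorem~\ref{shape})}\label{proof}

\subsection{Simulating two-speed systems}

We first show that a vertex with many leaves behaves like a slow site. This is a metastable reduction
of the kind studied in \cite{BL,LMS}; we prove directly the total variation version that we need.

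Fix a finite set $S$. For each $j$, let $\Gamma_j$ be a graph whose vertex set contains $S$, with every
$v\in S$ of even degree. Let $\beta_j>0$ be bounded, and let $\ell_j$ be integers with
$K_j:=\ell_j\beta_j^2\to\infty$. Form $G_j$ by attaching $2\ell_j$ new leaves to each $v\in S$. For
$\tau\in\R^S$, let $Z_j(\tau)$ be the partition function of $\Gamma_j$ at $\beta_j$ with the spins
in $S$ set to $\tau$. Let $W$ be a sum of $2\ell_j$ independent fair signs, and put
\begin{equation}\label{alpha}
\alpha_j=\tfrac12(\cosh\beta_j)^{-2\ell_j}\,\P(W=0)\sum_{i\in2\Z}\sech(\beta_j i).
\end{equation}
The {\em frozen dynamics} is Glauber dynamics with no updates in $S$.

\begin{lemma}\label{average}
Suppose that for all $\tau\in\{-1,1\}^S$ and $v\in S$:
\begin{enumerate}
\item[(i)] $Z_j(\tau_v^0)/Z_j(\tau)\to q_v(\tau)\in(0,\infty)$, and $Z_j(\tau_v^s)/Z_j(\tau)$ is
bounded in $j$ for $s=\tau_v\pm2$;
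\item[(ii)] the frozen dynamics on $\Gamma_j$ with $\sigma_S=\tau$ has spectral gap at least
$e^{-o(K_j)}$, and $G_j$ has at most $e^{o(K_j)}$ vertices.
\end{enumerate}
Let $\M$ be the chain with flip rates $q_v$. Then $d^*_{G_j,\beta_j}(t_j/\alpha_j)\to d^*_\M(t)$
whenever $t_j\to t\in(0,\infty)$.
\end{lemma}

\begin{proof}
We mostly drop the index $j$. Let $L$ be the generator on $G_j$, let norms be those of $L^2(\pi)$, and
let $\Pi$ be conditional expectation given $\sigma_S$. The law of $\sigma_S$ is proportional to
$Z_j$. By (i) it converges to the stationary law of $\M$, so it is bounded below. Under the frozen
dynamics the new leaves evolve independently of each other and of $\Gamma$. Hence the frozen gap on
$G_j$ is also at least some $\gamma=e^{-o(K)}$.

\smallskip\noindent{\em Step 1: average rates.}
For even $k$ we have
\begin{equation}\label{llt}
\E\sech(\beta(k+W))=\sum_{i\in2\Z}\P(W=i-k)\sech(\beta i)\le\P(W=0)\sum_{i\in2\Z}\sech(\beta i).
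\end{equation}
The two sides are asymptotically equal, uniformly for $\beta|k|$ bounded. Indeed, the terms with
$\beta|i|>R$ carry a fraction at most $Ce^{-R}$ of the last sum. For the other terms
$(i-k)^2/\ell=O(1/K)$, so $\P(W=i-k)\sim\P(W=0)$. The case $k=0$ shows that $\alpha\le Ce^{-cK}$.

Let $X_v$ be the sum of the spins adjacent to $v\in S$ in $\Gamma$. Summing over the leaves at $v$ gives
$$
\hat c_v:=\E[c_v\mid\sigma_\Gamma]
=\tfrac12(\cosh\beta)^{-2\ell}\,e^{-\beta\sigma_vX_v}\,\E_W\sech(\beta(X_v+W))
\le\alpha\, e^{\beta|X_v|}.
$$
Since $\E[e^{\beta(s-\tau_v)X_v}\mid\sigma_S=\tau]=Z_j(\tau_v^s)/Z_j(\tau)$, hypothesis (i) bounds
$\E e^{2\beta|X_v|}$. Thus $\beta X_v$ is tight and $e^{\beta|X_v|}$ is uniformly integrable. As $X_v$
is even, the asymptotic equality in (\ref{llt}) yields $\Pi c_v/\alpha\to q_v$.

\smallskip\noindent{\em Step 2: fluctuations of the rates.}
Condition on $\sigma_S=\tau$, let $P_s$ be the frozen semigroup, and put
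$\chi(s)=\Cov(c_v,P_sc_v)=\Var(P_{s/2}c_v)$. Then $\chi(0)\le\Pi c_v\le C\alpha$ and
$\chi(s+s')\le e^{-\gamma s'}\chi(s)$.

We use hypercontractivity for products of two-point chains (see \cite{DS}). If independent spins are
resampled at rate one from laws with both masses at least $p_0>0$, then for each $s>0$ their
semigroup at time $s/2$ is a contraction from $L^p$ to $L^2$, for some $p=p(s,p_0)\in(1,2)$. This
applies to the leaves because $\beta$ is bounded. The factor of $P_{s/2}$ acting on $\Gamma$ is a
contraction of $L^2$, and $c_v^p\le c_v$. Therefore
$\chi(s)\le\E[\hat c_v^{\,2/p}\mid\sigma_S=\tau]\le C\alpha^{2/p}$, and
$$
\int_0^\infty\chi\le Cs\alpha+C\alpha^{2/p}/\gamma=Cs\alpha+o(\alpha).
$$
As $s$ is arbitrary, the integral is $o(\alpha)$. By the spectral theorem and Cauchy--Schwarz,
$\Cov(c_v,f)^2$ is at most $\int_0^\infty\chi$ times the frozen Dirichlet form of $f$.

\smallskip\noindent{\em Step 3: functions of the slow spins.}
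Let $A=-L/\alpha$, and let $Q_j$ be the generator on $\{-1,1\}^S$ with flip rates $\Pi c_v/\alpha$. It
is reversible for the law of $\sigma_S$ and converges to the generator of $\M$. If $\psi$ is a function
of $\tau=\sigma_S$, then
$$
(A+Q_j)\psi=\alpha^{-1}\sum_{v\in S}(c_v-\Pi c_v)\bigl(\psi(\tau)-\psi(\tau_v^{-\tau_v})\bigr).
$$
The frozen Dirichlet form, averaged over $\tau$, is at most $\alpha\langle f,Af\rangle$. So Step 2 gives
$$
|\langle(A+Q_j)\psi,f\rangle|\le o(1)\,\|\psi\|\,\langle f,Af\rangle^{1/2}\qquad\text{for all }f.
$$
Suppose that $\|\psi\|=1$ and $-Q_j\psi=\lambda_0\psi$. Let $\nu$ be the spectral measure of $\psi$
for $A$, and take $f=(1+A)^{-1}(A-\lambda_0)\psi$. We obtain
$$
\int\frac{(\lambda-\lambda_0)^2}{1+\lambda}\,d\nu(\lambda)\le
o(1)\Bigl(\int\frac{(\lambda-\lambda_0)^2}{1+\lambda}\,d\nu(\lambda)\Bigr)^{1/2}.
$$
So the integral tends to $0$, and since $\lambda_0$ is bounded, $\nu$ concentrates near $\lambda_0$.
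Expanding a general function $\psi$ of $\sigma_S$ in the $2^{|S|}$ eigenfunctions of $Q_j$, we get
\begin{equation}\label{semigroup}
\|e^{-tA}\psi-e^{tQ_j}\psi\|\le o(1)\|\psi\|,\qquad\text{uniformly for bounded }t.
\end{equation}

\smallskip\noindent{\em Step 4: the starting state.}
Start anywhere, and let $f$ be the density with respect to $\pi$ at time $\alpha^{-1/2}$. Write
$f=f'+f''$, where $f'$ is the projection on the eigenspaces of $-L$ with eigenvalue at most
$\alpha^{1/4}$. By (ii), $\log(1/\min\pi)\le e^{o(K)}$, so
$\|f''\|\le\exp(-\alpha^{-1/4})(\min\pi)^{-1/2}\to0$. Also
$$
\gamma\|f'-\Pi f'\|^2\le\langle f',-Lf'\rangle\le\alpha^{1/4}\|f\|^2 .
$$
Hence $\|f-\Pi f\|\le o(1)(1+\|f\|)$. But $\Pi f$ is bounded, being a probability density on
$\{-1,1\}^S$. So $\|f-\Pi f\|\to0$, uniformly in the starting state.

By reversibility and (\ref{semigroup}), the density at time $t_j/\alpha$ is within $o(1)$ of
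$e^{tQ_j}\Pi f$. This gives $d_{G_j,\beta_j}(t_j/\alpha)\le d_\M(t)+o(1)$. The reverse inequality
follows from (\ref{semigroup}) by starting from $\pi(\cdot\mid\sigma_S=\tau)$ and maximizing over $\tau$.

Finally, the stationary chain makes $O(\alpha^{1/2})$ flips in $S$, on average, by time
$\alpha^{-1/2}$. So with probability $1-o(1)$ the chain started from $\pi(\cdot\mid\sigma_S\equiv1)$
has $\sigma_S\equiv1$ at that time. By the monotone coupling, so does the chain started from all
plus. For that start $\Pi f$ converges to the density of the point mass at all plus, which proves the
claim for $d^+$.
\end{proof}

The next lemma lets the temperature control selected couplings.

\begin{lemma}\label{temperature}
For $\vartheta\in[\vartheta_0,\vartheta_1]\subset(0,\infty)$, let $\M_\vartheta$ be connected two-speed
systems with common sites and speeds and with couplings $J_{uv}+b_{uv}/\vartheta$. Here
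$J_{uv},b_{uv}\ge0$, and $b_{uv}=0$ unless $u$ and $v$ are both fast. Put
$\beta_j(\vartheta)=j^{-3}(1-\vartheta/j)$. Then there are connected simple graphs $G_j$ and numbers
$\alpha'_j>0$, not depending on $\vartheta$, such that as $j\to\infty$ through even integers,
$$
d^*_{G_j,\beta_j(\vartheta)}(t/\alpha'_j)\longrightarrow d^*_{\M_\vartheta}(t),
$$
uniformly in $\vartheta$ and in $t$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Choose $R>0$ and $e_v\ge0$ so that $\exp(-\frac12(e_v+\sum_uJ_{uv}))=r_v/R$ for all $v\in S$. To
build $\Gamma_j$, start from the edgeless graph on $U=S\cup F$ and add:
\begin{itemize}
\item for each pair $\{u,v\}$, $2\lfloor J_{uv}j^6/2\rfloor$ vertices adjacent only to $u$ and $v$;
\item for each pair $\{u,v\}$, $\lfloor b_{uv}j^2\rfloor$ disjoint cliques of size $j^3$, with every
clique vertex joined to both $u$ and $v$;
\item for each $v\in S$, $2\lfloor e_vj^6/2\rfloor$ vertices adjacent only to $v$.
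\end{itemize}
The degrees in $S$ are even. Form $G_j$ with $\ell_j=\lfloor j^{13/2}\rfloor$, so that
$K_j\sim\sqrt j$. The claimed limit is continuous in $(\vartheta,t)$, so it suffices to treat sequences
$\vartheta_j\to\vartheta$ and $t_j\to t$. Write $\beta=\beta_j(\vartheta_j)$.

Consider the Ising model on an isolated clique of size $n=j^3$, and let $M$ be the sum of its
spins. For $0\le i\le n/2$,
$$
\frac{\P(M=2i)}{\P(M=0)}=e^{2\beta i^2}\prod_{l=1}^{i}\frac{n+1-(2l-1)}{n+1+(2l-1)}
\le\exp\Bigl(-2i^2\Bigl(\frac1{n+1}-\beta\Bigr)\Bigr).
$$
For $i=O(j^2)$ the logarithms of the two sides differ by $O(i^4/n^3)=O(1/j)$. Since
$1/(n+1)-\beta\sim\vartheta/j^4$, the symmetric variable $M/j^2$ converges to a normal variable of
variance $1/\vartheta$ and has uniform Gaussian tails. So for each real $s$,
$$
\E e^{\beta sM}=1+\frac{s^2+o(1)}{2\vartheta j^2}\,.
$$
Now assign real values $\sigma_u$ to the vertices of $U$ and sum over the other spins of $\Gamma_j$.
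Divided by its value at $\sigma_U=0$, this sum converges to
\begin{equation}\label{gauss}
\exp\Bigl(\frac12\sum_{\{u,v\}}\Bigl(J_{uv}+\frac{b_{uv}}\vartheta\Bigr)(\sigma_u+\sigma_v)^2
+\frac12\sum_{v\in S}e_v\sigma_v^2\Bigr).
\end{equation}
This verifies hypothesis (i) of Lemma~\ref{average}, with $q_v$ equal to $1/R$ times the rate
(\ref{rate}) of $\M_\vartheta$.

For (ii), freeze $\sigma_S$, let $\D$ be the resulting Dirichlet form on $\Gamma_j$, and let $\Pi'$ be
conditional expectation given $\sigma_U$. When all of $U$ is frozen, the remaining graph has maximum
degree less than $j^3$. Path coupling then contracts the Hamming distance at rate at least
$1-j^3\tanh\beta\ge\vartheta_0/j$, whatever the fields, and a contraction rate is a lower bound on the
gap \cite[Chapters 13--15]{LPW}. Thus $\|f-\Pi'f\|^2\le Cj\,\D(f)$.

By (\ref{gauss}), the law of $\sigma_F$ is bounded below, and given $\sigma_U$ the field
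$\beta\sum_{u\sim v}\sigma_u$ at each $v\in F$ has bounded exponential moments. So $\Pi'c_v\ge c$ for
$v\in F$. Let $\D_F$ be the part of $\D$ due to updates in $F$; it satisfies
$\D_F(f)\le|F|\,\|f\|^2$. Then
$$
\Var(\Pi'f)\le C\,\D_F(\Pi'f)\le 2C\,\D_F(f)+2C|F|\,\|f-\Pi'f\|^2 .
$$
So the frozen gap is at least $c/j$. The size of $G_j$ is polynomial in $j$, and (ii) holds.

It remains to compare the time scales (\ref{alpha}) at different values of $\vartheta$. Over the whole
range, $\ell_j\log\cosh\beta$ varies by $O(j^{13/2}j^{-3}j^{-4})=o(1)$, and
$\sum_{i\in2\Z}\sech(\beta i)\sim\frac12j^3\int_\R\sech$. The time scales are therefore all
asymptotically equal, and we may take $\alpha'_j$ to be $1/R$ times the one at $\vartheta_0$.
\end{proof}

\subsection{A chain with a prescribed profile}

For $m\in[0,1)$, an {\bf $m$-pair} is the chain on $(x,y)\in\{-1,1\}^2$ in which $x$ flips at rate
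$1/(1+mxy)$ and $y$ flips at rate $3/(1+mxy)$. It is reversible for $(1+mxy)/4$. Let $u_m(t)$ be the
mean of $x$ at time $t$, starting from $(1,1)$. The chain is attractive and symmetric under the global
flip, so from any start the mean of $x$ lies in $[-u_m(t),u_m(t)]$.

\begin{lemma}\label{pair}
Every $m$-pair has spectral gap at least $3/2$. There are $t_0>0$ and $0<m_0<1/2<m_1<1$ such that
$u_{m_0}(t_0)=u_{m_1}(t_0)<u_{1/2}(t_0)$.
\end{lemma}

\begin{proof}
On even functions the nonzero decay rate is $8/(1-m^2)$. On odd functions, recorded by their values at
$(1,1)$ and $(1,-1)$, the generator is
$$
\begin{pmatrix}-4/(1+m)&2/(1+m)\\ 2/(1-m)&-4/(1-m)\end{pmatrix}.
$$
Its decay rates $\lambda_-<\lambda_+$ solve $(1-m^2)\lambda^2-8\lambda+12=0$, so both are at least $3/2$.

Write $u_m(t)=(1-w)e^{-\lambda_-t}+we^{-\lambda_+t}$, and note that $u_m'(0)=-2/(1+m)$. As $m\to1$ we
have $\lambda_-\to3/2$ and $\lambda_+\to\infty$, so $w\to0$ and $u_m(t)\to e^{-3t/2}$. Also
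$u_0(t)=e^{-2t}$ and $u_{1/2}'(0)=-4/3$. For small $t_0>0$, therefore, $u_{1/2}(t_0)$ exceeds both
$u_0(t_0)$ and $\lim_{m\to1}u_m(t_0)$. The intermediate value theorem gives $m_0$ and $m_1$.
\end{proof}

Fix $t_0,m_0,m_1$, define $J_0>0$ by $m_1\tanh J_0=m_0$, and put $m(r)=m_1\tanh(J_0+r)$ for $r\ge0$.
Given $b_1,\dots,b_k>0$, let
\begin{equation}\label{ubar}
\bar u_\xi(t)=\frac1k\sum_{i=1}^k u_{m(b_i/(2-\xi))}(t),\qquad\xi\in[0,1].
\end{equation}
This is jointly continuous in $(\xi,t)$, and $0\le\bar u_\xi(t)\le\min(1,Ce^{-t})$ by Lemma~\ref{pair}.

\begin{lemma}\label{dense}
The functions $\xi\mapsto C_0+R\,\bar u_\xi(t_0)$, with $C_0\in\R$, $R>0$, $k\ge1$ and
$b_1,\dots,b_k>0$, are dense in $C[0,1]$.
\end{lemma}

\begin{proof}
Let $Y(y)=u_{m(e^y)}(t_0)-u_{m_0}(t_0)$. The map $m\mapsto u_m(t_0)$ is smooth on $[m_0,m_1]$, so by
Lemma~\ref{pair}, $Y$ is integrable on $\R$ and not identically zero. The $b_i$ may be repeated, so the
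closure of our set is the closed convex cone generated by the constants $\pm1$ and the functions
$\xi\mapsto Y(y-\log(2-\xi))$, $y\in\R$.

Suppose this cone is not all of $C[0,1]$. By the Hahn--Banach theorem and the substitution
$z=\log(2-\xi)$, there is a nonzero finite signed measure $\nu$ on $[0,\log2]$, of total mass zero, with
$Y*\nu\ge0$. The integral of $Y*\nu$ is zero, so $Y*\nu=0$. Taking Fourier transforms,
$\hat\nu$ vanishes on an interval where $\hat Y\ne0$. Since $\hat\nu$ is entire, $\nu=0$, a
contradiction.
\end{proof}

We next read off the value of $\bar u_\xi$ at the single time $t_0$. For $B\ge1$ define
\begin{equation}\label{gate}
a(h)=\frac1{1+e^{h-B^2}}+\frac1{e^{2h}+e^{h-B^2}}\,,\qquad
\zeta(t)=B^2e^{-(t-t_0)/B}.
\end{equation}
The function $a$ is decreasing and satisfies $a(-h)=e^{2h}a(h)$. It has a step near $h=B^2$, and
$\zeta$ passes quickly through this step at time $t_0$. Put
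$$
I(\xi)=\int_0^\infty\bigl[a(\zeta(t))-a(\zeta(t)+\bar u_\xi(t))\bigr]\,dt .
$$

\begin{lemma}\label{read}
As $B\to\infty$, $BI(\xi)\to\bar u_\xi(t_0)$ uniformly in $\xi$.
\end{lemma}

\begin{proof}
Call the two terms of $a$ in (\ref{gate}) $a_1$ and $a_2$. For $h\ge0$ we have
$|a_1'(h)|\le e^{-|h-B^2|}$ and $|a_2'(h)|\le2e^{-2h}$. The times $t>t_0+B$ contribute $O(Be^{-B})$ to
$BI(\xi)$. At all other times $\zeta(t)\ge B^2/e$, so $a_2$ contributes $O(B^2e^{-2B^2/e})$.

In the remaining integral substitute $t=t_0+y/B$, where $-Bt_0\le y\le B^2$. The quantity
$\zeta(t)-B^2=B^2(e^{-y/B^2}-1)$ tends to $-y$ and has absolute value at least $|y|/e$. So the integrand
is at most $e^{1-|y|/e}$. Along any sequence $\xi_B\to\xi$, dominated convergence gives the limit
$$
\int_\R\Bigl[\frac1{1+e^{-y}}-\frac1{1+e^{\bar u_\xi(t_0)-y}}\Bigr]dy=\bar u_\xi(t_0).
$$
The limit is continuous in $\xi$, so the convergence is uniform.
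\end{proof}

A {\bf gate} in the field $h$ is a spin $g$ that flips at rate $\rho\,a(gh)$, where $\rho>0$ is a
parameter. In zero field its mean decays at rate $\lambda=2\rho a(0)$. Let $\mu_\xi(t)$ be the mean of
a gate that starts at $1$ and is driven by the field $h_\xi(t)=\zeta(t)+\bar u_\xi(t)$. Put
$I_0=\int_0^\infty[a(0)-a(\zeta(t))]\,dt$.

\begin{lemma}\label{amplitude}
Fix $B$ and suppose that $\lambda<1/(6B)$. Then as $t\to\infty$, $e^{\lambda t}\mu_\xi(t)$ converges
uniformly in $\xi$ to a continuous function $A(\xi)\ge1$. As $\rho\to0$,
$$
\log A(\xi)=2\rho\bigl(I_0+I(\xi)\bigr)+O(\rho^2)\qquad\text{uniformly in }\xi.
$$
\end{lemma}

\begin{proof}
Write $\mu=\mu_\xi$ and $h=h_\xi$. From $\mu'=\rho a(-h)(1-\mu)-\rho a(h)(1+\mu)$ we get
$$
(e^{\lambda t}\mu)'=\rho e^{\lambda t}
\Bigl[\bigl(a(-h)-a(0)\bigr)(1-\mu)+\bigl(a(0)-a(h)\bigr)(1+\mu)\Bigr].
$$
Both differences of values of $a$ lie in $[0,Ce^{-t/B}]$, which proves the first claim. Since
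$0\le1-\mu\le C\rho t$ and $e^{\lambda t}-1\le C\rho te^{t/(6B)}$, integration gives
$A(\xi)=1+2\rho\int_0^\infty[a(0)-a(h)]\,dt+O(\rho^2)$.
\end{proof}

We now fix the parameters in terms of $\varphi$ and $\eta$. By Lemma~\ref{dense}, choose
$C_0,R,b_1,\dots,b_k$ with $|C_0+R\bar u_\xi(t_0)-\varphi(\xi)|<\eta/3$ for all $\xi$. By
Lemma~\ref{read}, choose $B$ with $R|BI(\xi)-\bar u_\xi(t_0)|<\eta/3$ for all $\xi$. Set
\begin{equation}\label{omega}
\kappa=\frac{2\rho}{BR},\qquad s_0=2\rho I_0-\kappa C_0,\qquad\omega(\xi)=\log A(\xi)-s_0 .
\end{equation}
Lemma~\ref{amplitude} gives $\omega/\kappa=C_0+RBI+O(\rho)$. Choose $\rho$ so small that
$\lambda<1/(6B)$ and $\|\omega/\kappa-\varphi\|_\infty<\eta$. From now on constants may depend on all
these parameters.

Next we assemble the parts into one reversible chain $\I_{n,\xi}$. Let $N=kn^3$, extend the sequence
$b_l$ periodically to $1\le l\le N$, and write $m^{(l)}=m(b_l/(2-\xi))$ and $\zeta_0=\zeta(0)$. The
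chain has $n$ gates $g_i$, $N$ pairs $(x_l,y_l)$, and $N$ further spins $z_l$, called timers. Put
$$
h=\frac1N\sum_{l=1}^N(x_l+\zeta_0z_l),\qquad h'=\frac1N\sum_{i=1}^ng_i .
$$
The flip rates of $g_i$, $x_l$, $y_l$ and $z_l$ are, respectively,
\begin{equation}\label{ideal}
\rho\,a(g_ih),\qquad\frac{e^{-x_lh'}}{1+m^{(l)}x_ly_l},\qquad
\frac3{1+m^{(l)}x_ly_l},\qquad\frac{e^{-\zeta_0z_lh'}}{2B}.
\end{equation}
They are reversible for the weights $\exp(h\sum_ig_i)\prod_l(1+m^{(l)}x_ly_l)$.

\begin{prop}\label{profile}
For every $s\in\R$, as $n\to\infty$,
$$
d^*_{\I_{n,\xi}}\Bigl(\frac{\frac12\log n+s_0+s}{\lambda}\Bigr)\longrightarrow
\Psi\bigl(s-\omega(\xi)\bigr)\qquad\text{uniformly in }\xi .
$$
\end{prop}

\begin{proof}
Fix a starting state, and define a {\em decoupled process} from the same state as follows. The pairs
and timers run with $h'$ replaced by $0$, and so are independent. Let $\bar h(t)$ be the resulting mean
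of $h$ at time $t$. The gates run in the deterministic field $\bar h(t)$, independently of each other
and of the rest.

Let $c_v$ and $\tilde c_v$ be the flip rates of the true and decoupled processes. The relative entropy
of the decoupled path on $[0,t]$ with respect to the true path equals
$$
\tilde\E\int_0^t\sum_v\Bigl(\tilde c_v\log\frac{\tilde c_v}{c_v}-\tilde c_v+c_v\Bigr)\,dt',
$$
where $\tilde\E$ refers to the decoupled process. All rates lie in $[c,C]$, so each summand is at most
$C(\tilde c_v-c_v)^2$. For a gate this is at most $C(h-\bar h)^2$, whose mean is at most $C/N$ by
independence. For any other spin it is at most $C(h')^2\le Cn^2/N^2$. So the entropy is at most
$Ctn^2/N\le Ct/n$. By Pinsker's inequality the two processes are within $O(n^{-1/4})$ in total
variation up to time $\sqrt n$, uniformly in $\xi$ and in the starting state.

Let $\pi_0$ be the product measure under which the gates and timers are fair and each pair has its own
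stationary law. In the decoupled process at time $t$, the pairs and timers are jointly within
$CNe^{-t/B}$ of their law under $\pi_0$. We have $|\bar h(t)|\le h_\xi(t)$, and $a$ is decreasing, so each
gate has mean in $[-\mu_\xi(t),\mu_\xi(t)]$. From the all-plus start, $\bar h=h_\xi$ and every gate has
mean $\mu_\xi(t)$.

At time $\sqrt n$, therefore, the true chain is within $o(1)$ of $\pi_0$ from every start. Hence so is
its stationary law. At the time $t$ in the statement, $Ne^{-t/B}\to0$ because $\lambda B<1/6$. So, up to
$o(1)$, the distance to stationarity is the distance of $n$ independent gates from $n$ fair signs.

A sign of mean $\mu$ can be turned into a sign of any mean in $[-\mu,\mu]$ by a random flip that
preserves fair signs. So this distance is largest when all the means equal $\mu_\xi(t)$, as they do
from all plus. By Lemma~\ref{amplitude} and (\ref{omega}),
$\sqrt n\,\mu_\xi(t)\to e^{\omega(\xi)-s}$ uniformly in $\xi$. The likelihood ratio is increasing in
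$\sum_ig_i$, so the distance is attained on a threshold event for this sum. By the central limit theorem
it tends to $2\Phi(e^{\omega(\xi)-s}/2)-1$.
\end{proof}

\begin{lemma}\label{twospeed}
For each $n$ and $\Lambda>0$ there are connected two-speed systems $\M_{n,\xi}^\Lambda$, $\xi\in[0,1]$,
of the form required in Lemma~\ref{temperature} with $\vartheta=2-\xi$, such that
$d^*_{\M_{n,\xi}^\Lambda}(t)\to d^*_{\I_{n,\xi}}(t)$ as $\Lambda\to\infty$. The convergence is uniform in
$\xi$ and in $t$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Define $J_1>0$ by $\tanh^2J_1=m_1$. The slow sites are $g_i,g_i',x_l,y_l,z_l$, and the fast sites are
$p_l,p_l'$. The nonzero couplings and the speeds are as follows.
$$
\begin{array}{c|ccccc}
\text{pair}&x_lp_l,\ y_lp_l'&p_lp_l'&g_ix_l&g_iz_l&g_ig_i'\\ \hline
\text{coupling}&J_1&J_0+b_l/(2-\xi)&1/N&\zeta_0/N&\Lambda
\end{array}
$$
$$
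\begin{array}{c|ccccc}
\text{site}&x_l&y_l&z_l&g_i&g_i'\\ \hline
\text{speed}&\cosh J_1&3\cosh J_1&1/(2B)&\rho e^{\Lambda+B^2}&\rho e^{\Lambda}
\end{array}
$$
For $x_l,y_l\in\{-1,0,1\}$, the sum over $p_l,p_l'$ is proportional to
$(\cosh J_1)^{|x_l|+|y_l|}(1+m^{(l)}x_ly_l)$. So (\ref{rate}) gives $x_l,y_l,z_l$ exactly the rates in
(\ref{ideal}).

Suppose that $g_i=g_i'=1$. Then $g_i'$ flips at rate $\rho$. After that it flips back at rate
$\rho e^{2\Lambda}$, while $g_i$ follows it at rate $\rho e^{2\Lambda+B^2-h}$. Alternatively $g_i$ flips
first, at rate $\rho e^{B^2-h}$. After that it flips back at rate $\rho e^{2\Lambda+B^2+h}$, while $g_i'$
follows at rate $\rho e^{2\Lambda}$.

Disagreements between $g_i$ and $g_i'$ thus arise at a bounded rate and last for a mean time
$O(e^{-2\Lambda})$. With probability tending to $1$, on a bounded time interval no other spin flips
during a newly created disagreement. In the limit the two spins move together, and pass from $1$ to
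$-1$ at rate
$$
\frac{\rho}{1+e^{h-B^2}}+\frac{\rho e^{B^2-h}}{1+e^{B^2+h}}=\rho\,a(h).
$$
By symmetry the reverse rate is $\rho a(-h)$. So from a state with no disagreements, the law at time
$t$ converges to that of $\I_{n,\xi}$. From any other state the disagreements disappear in time
$o(1)$, and the limit is a mixture of such laws. The stationary weights are those of $\I_{n,\xi}$
multiplied by $\exp(\Lambda\sum_ig_ig_i')$, so the stationary laws converge too. All these estimates are
uniform in $\xi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{shape}]
Take $\kappa$ and $\omega$ from (\ref{omega}). For each $n$, apply Lemma~\ref{twospeed} with $\Lambda$
large, and then Lemma~\ref{temperature} with $j$ large. This gives a connected simple graph $G_n$, a
number $\alpha'>0$ and an increasing affine map $\beta_n(\xi)=j^{-3}(1-(2-\xi)/j)$ such that
$$
\bigl|d^*_{G_n,\beta_n(\xi)}(t/\alpha')-d^*_{\I_{n,\xi}}(t)\bigr|\le1/n
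\qquad\text{for all }\xi\in[0,1],\ t\in[1/n,n].
$$
Put $w_n=1/(\lambda\alpha')$ and $t_n=(\frac12\log n+s_0)w_n$, discard the finitely many $n$ with
$t_n\le0$, and apply Proposition~\ref{profile}.
\end{proof}

\section{Further comparisons of mixing times}\label{further}

At large tolerances there is a simpler mechanism with a stronger effect. When a few slow spins are
locked together, each of their two consensus states is already at distance about $1/2$ from
equilibrium. Lemma~\ref{temperature} lets us lock them by cooling, without changing the time scale.

\begin{theorem}\label{half}
For every $\ep\in[1/2,1)$ and $K>0$ there are a connected simple graph $G$ and $0<\beta<\beta'$ such
that $T_{G,\beta'}(\ep)<T^+_{G,\beta}(\ep)/K$.
\end{theorem}

\begin{proof}
If $\ep=1/2$ let $k=2$, and otherwise let $k$ be odd with $1-2^{-k}>\ep$. Take slow sites
$x_1,\dots,x_k$, each of speed $\cosh J$, and fast sites $p_1,\dots,p_k$. Couple $x_i$ to $p_i$ with
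strength $J$, and every two fast sites with strength $J'$.

When $J'=0$ the slow spins flip independently at rate $1$, whatever $J$ is. Then
$d^+(0)=1-2^{-k}>\ep$, so $d^+(t_1)>\ep$ for some $t_1>0$ not depending on $J$.

As $J'\to\infty$, the flip rates tend to $\tilde Z(\tau_v^0)/\tilde Z(\tau)$, where
$$
\tilde Z(\tau)=\prod_v(1+\tau_v\tanh J)+\prod_v(1-\tau_v\tanh J).
$$
Now let $J\to\infty$. The stationary law tends to the uniform law on the two consensus states. If $k$ is
odd, spins in the majority flip at bounded rates and spins in the minority flip at rates tending to
infinity. So $\limsup d(t)\le1/2$ for each $t>0$. If $k=2$, the chain converges to one that switches
between the consensus states at rate $1/2$, so $d(t)\to e^{-t}/2$. In both cases we can fix $J$ so that
$d(t_1/K)<\ep$ for all large $J'$.

Put $J'=1/\vartheta$, where $\vartheta\in[\vartheta_0,\vartheta_1]$ with $\vartheta_0$ small and
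$\vartheta_1$ large. Lemma~\ref{temperature} gives the claim, with $\beta=\beta_j(\vartheta_1)$ and
$\beta'=\beta_j(\vartheta_0)$.
\end{proof}

\subsection{Subgraphs attached at two vertices}

We now fix $\beta$ and vary the graph. For a subgraph $H$ of $G$, let $T^+_{G|H}(\ep)$ be the time needed
for the dynamics on $G$, started from all plus, to bring the law of the spins in $H$ within $\ep$ of
its equilibrium marginal. Projection does not increase total variation distance, so
$T^+_{G|H}(\ep)\le T^+_{G,\beta}(\ep)$.

Peres and Winkler \cite[\S3.1]{PW} conjectured that always $T^+_{H,\beta}(\ep)\le T^+_{G|H}(\ep)$. They
proved this inequality \cite[Theorem 3.4]{PW} for induced subgraphs $H$ in which at most one vertex has
neighbors outside $H$. To disprove the conjecture at every temperature, we need a version of
Lemma~\ref{temperature} for fixed $\beta$. It uses the standard device of implementing a coupling by
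parallel paths.

\begin{lemma}\label{fixed}
Let $\M_\vartheta$ be as in Lemma~\ref{temperature}, and fix values
$\vartheta^1>\dots>\vartheta^k$ of the parameter. Let $\beta>0$ and $0<\delta<1$. There are $\alpha>0$ and
connected simple graphs $G^1\subset\dots\subset G^k$, each obtained from the previous one by adding paths
with new interior vertices, such that
$$
\bigl|d^*_{G^i,\beta}(t/\alpha)-d^*_{\M_{\vartheta^i}}(t)\bigr|\le\delta
\qquad\text{for all $i$ and all }t\in[\delta,1/\delta].
$$
\end{lemma}

\begin{proof}
Let $\theta=\tanh\beta$. Consider a path with $L\ge3$ edges whose ends have values
$\sigma_u,\sigma_v\in\{-1,0,1\}$. Summing over its interior spins gives a constant multiple of
\begin{equation}\label{path}
(\cosh\beta)^{|\sigma_u|+|\sigma_v|}\,(1+\theta^L\sigma_u\sigma_v).
\end{equation}
In the ratio (\ref{rate}), the path therefore acts as a coupling $J_L=\tanh^{-1}(\theta^L)$, and it
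multiplies the speed of each slow endpoint by $\cosh J_L/\cosh\beta$.

Build $\Gamma^i$ on $S\cup F$ by joining each pair $\{u,v\}$ with
$2\lfloor(J_{uv}+b_{uv}/\vartheta^i)/(2J_L)\rfloor$ internally disjoint paths of this kind. These graphs
are nested, have even degrees in $S$, and realize the couplings to within $2J_L$. The speeds $r_v'$ that
they produce do not depend on $i$.

To correct the speeds we attach cycles. By (\ref{path}) with $u=v$, a cycle of length $L$ through $v$
multiplies the speed of $v$ by $(\cosh\beta)^{-2}(1+\theta^L)^{-1}$. Choose integers $n_v\ge0$ such that
the numbers $r_v'(1+\theta^L)^{-n_v}$ are proportional to the $r_v$ to within a factor $1+\theta^L$. Let
$n^*=\max_vn_v$, and choose $L'\ge3$ with $(1+\theta^{L'})^{n^*}\le1+\theta^L$. Attach to each
$v\in S$ exactly $n_v$ cycles of length $L$ and $n^*-n_v$ cycles of length $L'$.

As $L\to\infty$, the couplings converge to those of $\M_{\vartheta^i}$, and so do the speeds after
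division by a common factor. Fix a large $L$, and apply Lemma~\ref{average} to each $\Gamma^i$ with
$\ell\to\infty$. Its hypotheses hold because $\Gamma^i$ and $\beta$ are fixed, and the time scale
(\ref{alpha}) is the same for all $i$.
\end{proof}

\begin{theorem}\label{nested}
Let $(p_1,\dots,p_k)$ be a permutation of $(1,\dots,k)$. There are real numbers
$\omega_1,\dots,\omega_k$, with $\omega_i<\omega_j$ whenever $p_i<p_j$, such that the following holds for
every $\beta>0$. There are connected simple graphs $G_n^1\subset\dots\subset G_n^k$, each an induced
subgraph of the next, and times $t_n,w_n>0$ with $t_n/w_n\to\infty$, such that
$$
d^*_{G_n^i,\beta}(t_n+sw_n)\longrightarrow\Psi(s-\omega_i)\qquad\text{for all $i$ and all }s\in\R .
$$
\end{theorem}

\begin{proof}
Choose $\varphi$ and $\eta$ as in Corollary~\ref{order}, and put $\omega_i=\omega(i/k)$. Repeat the proof
of Theorem~\ref{shape}, using Lemma~\ref{fixed} with $\vartheta^i=2-i/k$ in place of
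Lemma~\ref{temperature}.
\end{proof}

\begin{corollary}\label{two}
For every $\beta>0$ and $\ep\in(0,1)$ there are a connected simple graph $H$ and a graph $G$, obtained
from $H$ by adding one vertex of degree two, such that
$$
T^+_{G|H}(\ep)\le T^+_{G,\beta}(\ep)<T^+_{H,\beta}(\ep).
$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{nested} to the permutation $(2,1)$. For large $n$ we have
$T^+_{G_n^2,\beta}(\ep)<T^+_{G_n^1,\beta}(\ep)$. By Lemma~\ref{fixed}, we can pass from $G_n^1$ to $G_n^2$
one vertex at a time, each new vertex being joined to one or two earlier ones. Some step strictly
decreases $T^+(\ep)$. By \cite[Theorem 3.4]{PW}, the vertex added at that step has two neighbors.
\end{proof}

We do not know whether, at a fixed tolerance $\ep<1/2$, cooling or enlarging the graph can shorten the
mixing time by an unbounded factor. Nor do we know whether Theorem~\ref{shape} holds for graphs of
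bounded degree.

\end{document}
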